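\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\newcommand{\av}[1]{\langle #1\rangle}
\begin{document}

\title{A short proof of the bounds on the rates of statistical divergences
and mutual information via a single-state speed limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Karbowski obtained six upper bounds on the rates of the Chernoff coefficient and of
the Tsallis, R\'enyi and Kullback-Leibler divergences between two positive,
differentiable probability distributions. Two of them hold for arbitrary dynamics and
follow directly from the Cauchy-Schwarz inequality. The other four assume a master
equation, and their derivation goes through several weighted sums over pairs of
states. Here it is shown that these four follow from one speed limit at a single
state, which contains no divergence, and from two choices of exponents in H\"older's
inequality. All six bounds are proved with their original constants and for every
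real order. On infinite state spaces, termwise differentiation and finite averages are
assumed, as they are implicitly in the original work. The argument also removes the
second moment of the escape rate from one of the Markov bounds, and it gives the
bounds on the rate of mutual information without the terms that describe the motion
of the marginals.

\begin{description}
\item[Keywords]
rates of divergences, temporal Fisher information, entropy production, dynamical
activity, speed limits.
\end{description}
\end{abstract}

\maketitle

\section{Introduction}

Speed limits restrict how quickly a probability distribution, or a quantity computed
from it, can change. For the mean of an observable, the Cram\'er-Rao inequality gives
such a limit in terms of the variance and the temporal Fisher information
\cite{ito,nicholson}, and H\"older's inequality gives versions with other moments
\cite{barankin,gessner}. For Markov jump processes, Shiraishi, Funo and Saito bounded
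the total variation speed by entropy production and activity \cite{sfs}, building on
Ref.~\cite{sst}. More recently, time integrals of these two quantities were shown to
bound the temporal Fisher information when the transition rates are constant
\cite{nishiyama}. For divergences between two distributions that both evolve,
Karbowski \cite{karbowski} derived six bounds, named B1--B6. They form the main result
of that work, and to our knowledge no other derivation of the whole set has appeared.

The aim of this paper is to give a simpler proof of that result. The general bounds B1
and B2 need only one Cauchy-Schwarz inequality per term, so there is nothing to remove
from their proof. The work lies in the Markov bounds B3--B6. In Ref.~\cite{karbowski}
they are divided into two kinds, each in a kinematic and a thermodynamic version, and
a function of the likelihood ratio is carried as a weight through sums over pairs of
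states. We avoid these weighted sums by using the master equation at one state at a
time, before any divergence enters. The resulting inequality is the estimate of
Ref.~\cite{sfs} without its summation over states, and no novelty is claimed for it.
Related limits for a single species or a single state appear in
Refs.~\cite{yoshimura,returns}. The observation made here is that, in this local form,
it turns each of B3--B6 into a choice of H\"older exponents.

Below, the six bounds are stated and reduced to an inequality for one distribution.
That inequality is then proved for general and for Markov dynamics, and the proof is
compared with the original one. Finally, the same inequality is applied to mutual
information. The static moment estimates, which are those of Ref.~\cite{karbowski},
are proved in the Appendix, so that only textbook inequalities are taken for granted.

\section{Preliminaries}

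\subsection{Divergences and two elementary inequalities.}

Let $p_n(t)>0$ and $q_n(t)>0$ be differentiable probability distributions, let
$r_n=p_n/q_n$, and write $\av{X}_p=\sum_n p_nX_n$. Every bound below is asserted when
the quantities in it are finite. If there are infinitely many states, we also assume
that sums can be differentiated term by term. Both conventions are implicit in
Ref.~\cite{karbowski}. For continuous variables, sums become integrals and the proof
is unchanged.

For real $\alpha$, the Chernoff coefficient and the Kullback-Leibler (KL) divergence
are
\begin{equation}
 C_\alpha=\av{r^{\alpha-1}}_p=\av{r^\alpha}_q,\qquad D=\av{\ln r}_p .
 \label{defC}
\end{equation}
The Tsallis and R\'enyi divergences are defined by
\begin{equation}
 C_\alpha=1+(\alpha-1)T_\alpha=e^{(\alpha-1)R_\alpha},
 \label{defTR}
\end{equation}
with $T_1=R_1=D$. The temporal and the relative temporal Fisher informations are
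\begin{equation}
 I_F(p)=\av{(\dot p/p)^2}_p,\qquad F(p\|q)=\av{(\dot r/r)^2}_p .
\end{equation}

We use H\"older's inequality in the form
\begin{equation}
 \av{X_1^{\lambda_1}\cdots X_j^{\lambda_j}}
 \le \av{X_1}^{\lambda_1}\cdots\av{X_j}^{\lambda_j},
 \label{holder}
\end{equation}
where $X_i\ge0$, $\lambda_i>0$ and $\sum_i\lambda_i=1$. We also use
\begin{equation}
 \tanh u\le u\le\sinh u \qquad (u\ge0),
 \label{hyp}
\end{equation}
which follows by integrating $\cosh^{-2}u\le1\le\cosh u$.

\subsection{The bounds B1--B6.}

In the Markov case, $p$ obeys a master equation
\begin{equation}
 \dot p_n=\sum_k(J_{nk}-J_{kn}),\qquad J_{nk}=w_{nk}p_k ,
 \label{master}
\end{equation}
with possibly time dependent rates $w_{nk}\ge0$, and $q$ obeys one with its own rates.
The escape rate from state $n$ is $\overline w_n=\sum_kw_{kn}$. The activity and the
entropy production rate are
\begin{equation}
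 A_p=\av{\overline w}_p,\qquad
 \dot S_p=\frac12\sum_{nk}(J_{nk}-J_{kn})\ln\frac{J_{nk}}{J_{kn}} .
\end{equation}
Pairs with $J_{nk}=J_{kn}=0$ contribute nothing, and $\dot S_p=\infty$ if some flux is
one-way. Let $\Psi_p$ stand for either $4A_p$ or $2\dot S_p$, and define three speeds:
\begin{align}
 \Lambda_2(p)&=\sqrt{I_F(p)},\nonumber\\
 \Lambda_3(p)&=\Big(I_F(p)\sqrt{A_p\Psi_p}\Big)^{1/3},\label{speeds}\\
 \Lambda_4(p)&=\sqrt{\Psi_p/2}\,
   \Big(\sqrt{I_F(p)}+2\sqrt{\av{\overline w^2}_p}\Big)^{1/2}.\nonumber
\end{align}
The speeds $\Lambda_m(q)$ are defined in the same way from $q$ and its rates.

The result to be proved is that, for $m=2,3,4$ and all real $\alpha$,
\begin{align}
 |\dot C_\alpha|&\le|\alpha|\,\Lambda_m(p)\,P_m(\alpha)^{1/m}\nonumber\\
   &\quad+|\alpha-1|\,\Lambda_m(q)\,Q_m(\alpha)^{1/m},\label{mainC}\\
 |\dot D|&\le\Lambda_m(p)\,L_m^{1/m}+\Lambda_m(q)\,Q_m(1)^{1/m},\label{mainD}
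\end{align}
with the static factors $P_m,Q_m,L_m$ listed in Table~\ref{tab}. The case $m=2$ is B1
and holds for any dynamics. The cases $m=3,4$ assume the master equations. They are B3
and B5 for $\Psi=4A$, and B4 and B6 for $\Psi=2\dot S$. The remaining bound B2, again
for any dynamics, is
\begin{align}
 |\dot C_\alpha|&\le\sqrt{I_F(q)Q_2(\alpha)}
   +|\alpha|\sqrt{F(p\|q)C_{2\alpha-1}},\nonumber\\
 |\dot D|&\le\sqrt{I_F(p)L_2}+\sqrt{F(p\|q)} .\label{B2}
\end{align}

\begin{table*}
\caption{\label{tab}Static factors in the bounds. At $\alpha=1$ one has $Q_2(1)=T_2$,
$Q_3(1)=2T_3-T_2$ and $Q_4(1)=3T_4-8T_3+6T_2$. The last column gives the corresponding
equations of Ref.~\cite{karbowski}.}
\begin{ruledtabular}
\begin{tabular}{lll}
Bounds & Factors & Equations\\
\hline
B1, B2 & $P_2(\alpha)=C_{2\alpha-1}-C_\alpha^2$ & (12), (17), (18), (21)\\
       & $Q_2(\alpha)=C_{2\alpha}-C_\alpha^2$ & \\
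       & $L_2=T_2-D^2$ & \\[5pt]
B3, B4 & $P_3(\alpha)=C_{3\alpha-2}-C_\alpha C_{2\alpha-1}$ & (31), (32), (40)\\
       & $Q_3(\alpha)=C_{3\alpha}-C_\alpha C_{2\alpha}$ & \\
       & $L_3=e^{-3D/2}C_{5/2}-e^{-D/2}C_{3/2}-e^{D/2}C_{1/2}+e^{3D/2}C_{-1/2}$
       & \\[5pt]
B5, B6 & $P_4(\alpha)=C_{4\alpha-3}-4C_\alpha C_{3\alpha-2}
          +6C_\alpha^2C_{2\alpha-1}-3C_\alpha^4$ & (44)--(46)\\
       & $Q_4(\alpha)=C_{4\alpha}-4C_\alpha C_{3\alpha}
          +6C_\alpha^2C_{2\alpha}-3C_\alpha^4$ & \\
       & $L_4=e^{-2D}C_3-4e^{-D}C_2+6-4e^{D}+e^{2D}C_{-1}$ & \\
\end{tabular}
\end{ruledtabular}
\end{table*}

For $\alpha\ne1$, the Tsallis and R\'enyi forms are the same inequalities rewritten by
Eq.~\eqref{defTR}, because
$\dot C_\alpha=(\alpha-1)\dot T_\alpha=(\alpha-1)C_\alpha\dot R_\alpha$. (The first
bracket in Eq.~(33) of Ref.~\cite{karbowski} equals $P_3(\alpha)/(\alpha-1)$, so for
$\alpha<1$ it must be read in absolute value.)

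\subsection{Rates of divergences and reduction to one distribution.}

Differentiating $\sum_np_n^\alpha q_n^{1-\alpha}$ and $\sum_np_n\ln(p_n/q_n)$ gives
\begin{align}
 \dot C_\alpha&=\alpha\sum_n\dot p_n(r_n^{\alpha-1}-C_\alpha)\nonumber\\
   &\quad-(\alpha-1)\sum_n\dot q_n(r_n^\alpha-C_\alpha),\label{rateC}\\
 \dot D&=\sum_n\dot p_n(\ln r_n-D)-\sum_n\dot q_n(r_n-1).\label{rateD}
\end{align}
The constants inside the parentheses have no effect, since total probability is
conserved. They center the four functions of $r$, whose moments obey (see the Appendix)
\begin{align}
 \av{|r^{\alpha-1}-C_\alpha|^m}_p&\le P_m(\alpha),\nonumber\\
 \av{|r^{\alpha}-C_\alpha|^m}_q&\le Q_m(\alpha),\label{moments}\\
 \av{|\ln r-D|^m}_p&\le L_m .\nonumber
\end{align}

Put $s_n=\dot p_n/p_n$, so that $\sum_n\dot p_nh_n=\av{sh}_p$ for any function $h$ of
the state. Eqs.~\eqref{mainC} and \eqref{mainD} therefore follow from the inequality
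\begin{equation}
 \av{|sh|}_p\le\Lambda_m(p)\,\av{|h|^m}_p^{1/m},
 \label{key}
\end{equation}
applied once to $p$ and once to $q$. If the last line of Eq.~\eqref{moments} is not
used, one obtains the sharper KL bounds with $\av{|\ln r-D|^m}_p$ in place of $L_m$.
The same holds for B2 below, and this covers Eqs.~(15), (21) and (45) of
Ref.~\cite{karbowski}.

\section{General kinematic bounds}

For $m=2$, Eq.~\eqref{key} is the Cauchy-Schwarz inequality, because
$\av{s^2}_p=I_F(p)$. This proves B1.

For B2, the product rule applied to $\sum_nq_nr_n^\alpha$ and $\sum_np_n\ln r_n$ gives
\begin{align}
 \dot C_\alpha&=\av{(\dot q/q)(r^\alpha-C_\alpha)}_q
   +\alpha\av{r^{\alpha-1}\,\dot r/r}_p,\nonumber\\
 \dot D&=\av{s\,(\ln r-D)}_p+\av{\dot r/r}_p .
\end{align}
The Cauchy-Schwarz inequality in each average, together with Eq.~\eqref{moments} and
$\av{r^{2\alpha-2}}_p=C_{2\alpha-1}$, yields Eq.~\eqref{B2}. Both arguments are as in
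Ref.~\cite{karbowski}.

\section{Kinematic and thermodynamic bounds for Markov processes}
\label{sec:markov}

It remains to prove Eq.~\eqref{key} for $m=3$ and $m=4$. All averages in this section
are taken with respect to $p$.

\subsection{Speed limit at a single state.}

Define the traffic and the entropy production at state $n$, per unit probability, by
\begin{align}
 \kappa_n&=\frac1{p_n}\sum_k(J_{nk}+J_{kn})=s_n+2\overline w_n,\label{kappa}\\
 \sigma_n&=\frac1{2p_n}\sum_k(J_{nk}-J_{kn})\ln\frac{J_{nk}}{J_{kn}} .
\end{align}
Their means are $\av{\kappa}=2A_p$ and $\av{\sigma}=\dot S_p$. Let $g=\kappa$ if
$\Psi_p=4A_p$, and $g=\sigma$ if $\Psi_p=2\dot S_p$. In both cases
\begin{equation}
 s_n^2\le\kappa_n g_n,\qquad \av{g}=\Psi_p/2 .
 \label{local}
\end{equation}

For $g=\kappa$ this says $|s_n|\le\kappa_n$, which is clear from Eq.~\eqref{master}.
For $g=\sigma$, take $x,y>0$ and $u=\frac12|\ln(x/y)|$. Then $\tanh u=|x-y|/(x+y)$, so
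Eq.~\eqref{hyp} gives
\begin{equation}
 |x-y|\le\sqrt{x+y}\,\sqrt{\tfrac12(x-y)\ln(x/y)} .
\end{equation}
Set $x=J_{nk}$, $y=J_{kn}$ and sum over $k$ only. The Cauchy-Schwarz inequality gives
$|\dot p_n|\le\sqrt{p_n\kappa_n}\sqrt{p_n\sigma_n}$, which is Eq.~\eqref{local}.

\subsection{Bounds of both kinds.}

By Eq.~\eqref{local}, at every state
\begin{align}
 |sh|&\le(s^2)^{1/3}\,\kappa^{1/6}\,g^{1/6}\,(|h|^3)^{1/3},\label{f3}\\
 |sh|&\le g^{1/2}\,(\kappa^2)^{1/4}\,(h^4)^{1/4}.\label{f4}
\end{align}
In each line the outer exponents add up to one, so Eq.~\eqref{holder} allows us to
average factor by factor:
\begin{align}
 \av{|sh|}&\le I_F(p)^{1/3}(A_p\Psi_p)^{1/6}\av{|h|^3}^{1/3},\label{a3}\\
 \av{|sh|}&\le(\Psi_p/2)^{1/2}\av{\kappa^2}^{1/4}\av{h^4}^{1/4}.\label{a4}
\end{align}
Eq.~\eqref{a3} is Eq.~\eqref{key} for $m=3$. Since $\kappa=s+2\overline w$, the
triangle inequality for the root mean square gives
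$\av{\kappa^2}^{1/2}\le\sqrt{I_F(p)}+2\av{\overline w^2}^{1/2}$. Hence Eq.~\eqref{a4}
gives Eq.~\eqref{key} for $m=4$. This completes the proof of B1--B6.

\section{Comparison of the derivations}

The two derivations share the rate formulas, the static moment estimates, and the
proofs of B1 and B2. They differ in how the master equation is used.

Appendix B of Ref.~\cite{karbowski} bounds the double sum
$\sum_{nk}|J_{nk}-J_{kn}|\,|h_n|^z$ by two chains of inequalities, one for activity
and one for entropy production. Each chain contains a Cauchy-Schwarz inequality over
pairs of states and is then specialized to $z=0$ and $z=1$, which produces four
intermediate estimates. Those with $z=0$ are inserted into a three-factor H\"older
inequality to give B3 and B4. Those with $z=1$ need two further Cauchy-Schwarz
inequalities, and they give B5 and B6 through a separate expansion of $\dot C_\alpha$
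in fluxes.

Section~\ref{sec:markov} replaces all of these steps. The fluxes are estimated once,
at fixed $n$ and with no weight $h$. After Eq.~\eqref{local}, the kinematic and
thermodynamic versions differ only in the meaning of $g$, and the two kinds of bounds
differ only in their exponents.

This form also shows that B5 contains an unnecessary term. From $|s|\le\kappa$ we have
$|sh|\le\kappa^{1/2}(s^2)^{1/4}(h^4)^{1/4}$, and therefore
\begin{equation}
 \av{|sh|}_p\le\sqrt{2A_p}\;I_F(p)^{1/4}\,\av{h^4}_p^{1/4}.
 \label{B5new}
\end{equation}
Thus, for $\Psi=4A$, the term $2\av{\overline w^2}^{1/2}$ can be deleted from
$\Lambda_4$ for both distributions. The bound obtained in this way vanishes when $p$
and $q$ are stationary, whereas B5 in general does not.

\section{Bounds on the rate of mutual information}

The mutual information $I$ of a positive joint distribution $p_{xy}$ is the divergence
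$D$ for $q_{xy}=p_xp_y$. For this $q$, the second sum in Eq.~\eqref{rateD} vanishes,
because
\begin{equation}
 \sum_{xy}\dot q_{xy}r_{xy}
 =\sum_{xy}p_{xy}\Big(\frac{\dot p_x}{p_x}+\frac{\dot p_y}{p_y}\Big)=0 .
\end{equation}
This cancellation is familiar from the theory of information flow \cite{horowitz}.
Eq.~\eqref{key} is then needed only for the joint distribution, and it gives
\begin{align}
 |\dot I|&\le\Lambda_m(p_{xy})
   \Big\langle\Big|\ln\frac{p_{xy}}{p_xp_y}-I\Big|^m\Big\rangle_p^{1/m}\nonumber\\
  &\le\Lambda_m(p_{xy})\,L_m^{1/m}.\label{MI}
\end{align}
The case $m=2$ holds for any dynamics, and the cases $m=3,4$ hold when $p_{xy}$ obeys
a master equation.

The right hand sides of Eqs.~(108), (123) and (124) of Ref.~\cite{karbowski} are those
of Eq.~\eqref{MI} for $m=2,3,4$, each with an additional nonnegative term containing
$I_F(p_x)+I_F(p_y)$. All of those bounds therefore follow, and the additional terms
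can be dropped. In particular, no master equation for the product $p_xp_y$ is required.

\section{Conclusions}

The six bounds of Ref.~\cite{karbowski} were proved with the same assumptions and
constants. The simplification concerns the four Markov bounds. The master equation
enters them only through the local relations $s^2\le\kappa g$ and
$\kappa=s+2\overline w$, and the bounds are obtained by averaging the two products in
Eqs.~\eqref{f3} and \eqref{f4}. The same approach gives the smaller kinematic speed in
Eq.~\eqref{B5new} and the one-term bounds on the rate of mutual information in
Eq.~\eqref{MI}.

\appendix*

\section{Upper limits on the central moments.}

Here we prove Eq.~\eqref{moments} by the elementary estimates used in
Ref.~\cite{karbowski}. For $x,y\ge0$,
\begin{equation}
 |x-y|^3\le(x-y)^2(x+y)=x^3-x^2y-xy^2+y^3 .
 \label{cube}
\end{equation}
For $X\ge0$ with mean $c$, this and the binomial formula give
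\begin{align}
 \av{(X-c)^2}&=\av{X^2}-c^2,\nonumber\\
 \av{|X-c|^3}&\le\av{X^3}-c\av{X^2},\\
 \av{(X-c)^4}&=\av{X^4}-4c\av{X^3}+6c^2\av{X^2}-3c^4 .\nonumber
\end{align}
For $X=r^{\alpha-1}$ we have $\av{X^j}_p=C_{j(\alpha-1)+1}$, and the right hand sides
are $P_m(\alpha)$. For $X=r^\alpha$ we have $\av{X^j}_q=C_{j\alpha}$, and they are
$Q_m(\alpha)$.

For the logarithm, Eq.~\eqref{hyp} with $u=\frac12|\ln z|$ gives, for $z>0$,
\begin{equation}
 |\ln z|\le|z^{1/2}-z^{-1/2}| .
 \label{log}
\end{equation}
Taking $z=r$ yields $\av{\ln^2r}_p\le\av{r-2+r^{-1}}_p=T_2$, and subtracting $D^2$
gives $L_2$. Next, Eqs.~\eqref{log} and \eqref{cube} imply
\begin{align}
 |\ln z|^3&\le z^{3/2}-z^{1/2}-z^{-1/2}+z^{-3/2},\nonumber\\
 |\ln z|^4&\le z^2-4z+6-4z^{-1}+z^{-2}.
\end{align}
Take $z=re^{-D}$, so that $\ln z=\ln r-D$ and $\av{z^j}_p=e^{-jD}C_{j+1}$. Since
$C_0=1$, the averages of the right hand sides are $L_3$ and $L_4$.

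\end{document}
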